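# Minmax regret with polynomial-time pairwise comparisons: a randomized 2-approximation with an NP oracle, and its limits in assembly line balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The midpoint scenario gives a 2-approximation for minmax regret problems with interval data and a linear objective, but it fails for the cycle time of an assembly line. We show that the factor two requires neither linearity nor intervals. It is enough that feasibility, and the worst-case cost difference between two given solutions, can be computed in polynomial time. Under this assumption, a randomized cutting plane method with an NP oracle returns a solution with at most twice the minimum regret. Its expected number of iterations is logarithmic in the number of solutions. The result covers straight, U-shaped and robotic lines with one worker per station and any polytope of task times, and it has a counterpart for relative regret. For the worker assignment and balancing problem it also gives a polynomial-size mixed integer relaxation with gap at most two. Unless the polynomial hierarchy collapses, the factor two cannot be improved for the class as a whole, and it does not extend to multi-manned lines. For these lines, even with the oracle, no finite ratio is achievable with three workers and polyhedral task times. With interval task times and unrestricted crew size, the ratio must grow polynomially with the number of tasks.

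*Keywords:* Line balancing; Robust optimization; Minmax regret; Approximation; Cutting planes

## 1. Introduction

Balancing an assembly line means dividing a set of tasks among a sequence of stations, subject to precedence relations, so that the slowest station is as fast as possible. The time of that station is the cycle time. In the assembly line worker assignment and balancing problem (ALWABP), the duration of a task depends on who performs it, and the workers must also be placed along the line (Miralles et al., 2007).

These durations are seldom known when the line is designed. Pereira (2018) therefore introduced the minmax regret version of the problem (MMR-ALWABP). Each duration lies in an interval, and one seeks a balance whose cycle time exceeds the best possible one by as little as possible in the worst scenario. That work showed that two basic tools of minmax regret optimization fail for this problem. The worst-case scenario of a solution no longer has the classical closed form, and the midpoint scenario is no longer a 2-approximation. Its conclusions raised three further issues: relative regret, other line configurations, and the wider family of regret problems to which the classical results do not apply.

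This work asks what the factor two really depends on. Our starting point is Lemma 2 of Pereira (2018), which compares two *given* balances over all scenarios. Such a comparison remains easy when the midpoint argument fails. We prove that, given a solver for problems in NP, an easy comparison is sufficient for the factor two, whatever the objective and the uncertainty set.

### 1.1. Related work

For linear objectives with interval costs, an optimal solution of the midpoint scenario has at most twice the minimum regret (Kasperski and Zieliński, 2006; Conde, 2010). Conde (2012) treats other convex uncertainty sets, with a ratio that depends on their symmetry. Ganesh et al. (2020) combine regret guarantees with approximation algorithms for NP-hard problems. All of these results use linearity of the cost in the uncertain parameters. See Aissi et al. (2009) for a survey and Kasperski and Zieliński (2026) for recent inapproximability bounds.

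For makespan and cycle time objectives, the literature offers heuristics and exact methods with no polynomial bound on the number of iterations (Józefczyk and Siepak, 2013; Pereira, 2018). The same holds for project scheduling (Artigues et al., 2013). The exact methods add constraints iteratively. For linear objectives, constraints indexed by an alternative solution instead of a scenario are well known (Montemanni et al., 2007; Chassein and Goerigk, 2017). Pairwise regret is also a standard tool in preference elicitation (Boutilier et al., 2006).

Minmax regret versions of NP-hard problems are often $\Sigma_2^p$-complete (Deineko and Woeginger, 2010; Grüne and Wulf, 2023; Grüne et al., 2026). In that case, polynomially many calls to an integer programming solver cannot solve them exactly unless the polynomial hierarchy collapses. This leaves open what such calls can approximate.

Our method borrows ideas from other areas. We view the minimum regret as the radius of a directed distance. For explicitly given digraphs, Backurs et al. (2018) and Choudhary and Gold (2018) approximate the radius within $2+\delta$ and $2$, respectively, by random sampling, and the former repeatedly halve a set of candidates. Our counting argument is related to Landau's (1953) theorem on kings in tournaments. Halving an implicit set with an NP oracle appears in Cai (2007). The hardness proof for interval data uses list-decodable codes, in the spirit of Umans (1999), and is related to the hardness of recognizing possibly critical activities (Chanas and Zieliński, 2002).

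### 1.2. Contributions of this work

Let $\mathcal X$ be the finite set of solutions.

The main result is Theorem 3. Suppose that feasibility and pairwise regret can be computed in polynomial time. Then a zero-error randomized algorithm with an NP oracle finds a 2-approximation in expected polynomial time, using $O(\log|\mathcal X|)$ iterations in expectation. The algorithm is a cutting plane method. It draws a random candidate and adds two cuts, one for the candidate and one for its worst-case alternative. To our knowledge, no constant ratio was known at this level of generality.

The theorem applies to lines with one worker per station under arbitrary polyhedral uncertainty, and it has a relative regret counterpart (Corollaries 1 and 2). Behind it lies a structural fact that needs no computational assumption: about $\log_2|\mathcal X|$ alternative solutions always certify half of the minimum regret, and this number is asymptotically tight (Theorem 1). For the ALWABP this gives a compact mixed integer relaxation (Corollary 3).

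We then show where the guarantee ends, assuming that the polynomial hierarchy does not collapse. The factor two is best possible for the class as a whole (Theorem 4). If two workers may share a station, polyhedral uncertainty rules out every finite ratio (Theorem 5). If arbitrarily many may do so, even interval data rule out a ratio that is a small power of the number of tasks (Theorem 6).

### 1.3. Paper outline

Section 2 defines the problems. Section 3 studies lower bounds based on few alternative solutions. Section 4 presents the solution method and its consequences. Section 5 treats multi-manned lines, and Section 6 gives conclusions and open questions.

## 2. Problem description

### 2.1. Regret and pairwise regret

A *regret model* consists of a nonempty set $\mathcal X\subseteq\{0,1\}^n$ of solutions, a nonempty set $P$ of scenarios, and a cost $c(x,p)$ for each $x\in\mathcal X$ and $p\in P$. The maximum regret of $x$ and the minimum regret are

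$$R(x)=\sup_{p\in P}\Big\{c(x,p)-\min_{y\in\mathcal X}c(y,p)\Big\},\qquad R^*=\min_{x\in\mathcal X}R(x).$$

The *pairwise regret* of $x$ against $y$ is

$$d(x,y)=\sup_{p\in P}\{c(x,p)-c(y,p)\}. \tag{1}$$

We assume that it is finite. It need not be symmetric or nonnegative.

**Lemma 1.** *For all $x,y,z\in\mathcal X$,*

$$d(x,x)=0,\qquad d(x,z)\le d(x,y)+d(y,z), \tag{2}$$

*and $R(x)=\max_{y}d(x,y)\ge 0$. Conversely, every real function $d$ on $\mathcal X^2$ that satisfies (2) is the pairwise regret of a regret model.*

**Proof.** The supremum of a sum is at most the sum of the suprema, which gives (2). The formula for $R$ follows by exchanging the maximizations over $p$ and $y$. For the converse, take $P=\mathcal X$ and $c(x,p)=d(x,p)$. Then $c(x,p)-c(y,p)\le d(x,y)$, with equality at $p=y$. □

A solution $y$ with $d(x,y)=R(x)$ is a *worst-case alternative* of $x$.

A class of regret models is *comparable* if $n$ is polynomial in the instance size, membership in $\mathcal X$ can be tested in polynomial time, and $d(x,y)$ is a rational number computable in polynomial time. The assumption concerns two given solutions only. Minimizing $c(\cdot,p)$ and evaluating $R(x)$ may both be NP-hard.

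### 2.2. Lines with one worker per station

In the ALWABP, let $T$ be the set of tasks and $W$ the set of workers. Let $x_{wt}=1$ if worker $w$ performs task $t$. An assignment is feasible if each task goes to one eligible worker and the workers can be ordered along the line in agreement with the precedence relations. The cycle time is

$$c(x,p)=\max_{w\in W}\sum_{t\in T}p_{wt}x_{wt}. \tag{3}$$

In the MMR-ALWABP, $P$ is a product of intervals. We allow any nonempty polytope given by rational linear inequalities. This includes identical workers ($p_{vt}=p_{wt}$), continuous budgets on the deviations, and correlated task times.

**Lemma 2.** *Let $P$ be such a polytope, and let membership in $\mathcal X$ be testable in polynomial time. Suppose that $c(x,p)=\max_i\ell_{x,i}(p)$, where the list of rational affine functions $\ell_{x,i}$ is computable from $x$ in polynomial time. Then the class is comparable. If all costs are positive, then $\rho(x,y)=\max_{p\in P}c(x,p)/c(y,p)$ is also computable in polynomial time.*

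**Proof.** We have

$$d(x,y)=\max_i\ \max\{\ell_{x,i}(p)-z:\ p\in P,\ z\ge\ell_{y,j}(p)\ \text{for all } j\}, \tag{4}$$

and each inner problem is a linear program. For $\rho(x,y)$, replace the objective by $\ell_{x,i}(p)/z$. The transformation of Charnes and Cooper (1962) turns each resulting problem into a linear program. □

Lemma 2 applies to the ALWABP and to simple, U-shaped and robotic lines, since in each of them the time of a station is a sum of task times. It also applies to linear objectives, to single-machine maximum lateness, and to permutation flow shop makespan with a fixed number of machines, where there are polynomially many possible critical paths.

### 2.3. The computational model

If $P$ is a single point, then $R^*=0$, so any algorithm with a finite ratio solves the deterministic problem exactly. The deterministic ALWABP is NP-hard. Some exact solver is therefore unavoidable, and the question is how often it must be called.

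An *oracle algorithm* is a randomized algorithm that may query an NP oracle, runs in expected polynomial time, and always returns a correct answer. The oracle may be a mixed integer programming solver. By NP-completeness, it may also be an exact solver for the deterministic ALWABP, applied to auxiliary instances.

An oracle algorithm for a $\Sigma_2^p$-hard problem would give $\Sigma_2^p\subseteq \mathrm{ZPP}^{\mathrm{NP}}\subseteq\Pi_2^p$, and the polynomial hierarchy would collapse.

Our reductions start from the following problem. We are given a formula $\psi(a,b)$ in conjunctive normal form, with $a\in\{0,1\}^k$. Call $a$ *good* if no $b$ satisfies $\psi(a,b)$. Deciding whether a good $a$ exists is $\Sigma_2^p$-complete (Wrathall, 1976).

## 3. Bounding the regret with few alternative solutions

For a nonempty set $Y\subseteq\mathcal X$, whose members we call *rivals*, define

$$LB(Y)=\min_{x\in\mathcal X}\ \max_{y\in Y}\ d(x,y)\ \le\ R^*. \tag{5}$$

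Each rival accounts for all scenarios at once. The next theorem shows that few rivals are needed.

**Theorem 1.**

*(a) Every regret model has a set $Y$ of at most $\lfloor\log_2|\mathcal X|\rfloor+1$ rivals with $LB(Y)\ge R^*/2$.*

*(b) For every sufficiently large even $N$, there is a regret model with $N$ solutions and $R^*=3$ in which every set of at most $\log_2N-5\log_2\log_2N$ rivals has $LB(Y)\le1$.*

**Proof.** (a) Write $x\to y$ if $d(x,y)<R^*/2$. We claim that for every nonempty $A\subseteq\mathcal X$ there is a $y\in\mathcal X$ such that $x\to y$ holds for at most half of the elements $x\in A$.

Suppose not. Then more than half of the pairs $(x,u)\in A^2$ satisfy $x\to u$. Hence some $x_0\in A$ satisfies $x_0\to u$ for more than half of the elements $u\in A$. Let $z$ be a worst-case alternative of $x_0$. By assumption, more than half of the elements $u\in A$ also satisfy $u\to z$. Some $u$ has both properties, and (2) gives $R(x_0)=d(x_0,z)<R^*$, a contradiction.

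Start with $A=\mathcal X$. Add the rival $y$ given by the claim, keep only the elements $x\in A$ with $x\to y$, and repeat. After at most $\lfloor\log_2|\mathcal X|\rfloor+1$ steps, $A$ is empty, so $LB(Y)\ge R^*/2$.

(b) We adapt the random tournament argument of Erdős (1963). Let $\mathcal X=\mathbb Z_N$. Since $N$ is even, the pairs $\{u,1-u\}$ partition $\mathcal X$. Form a set $D$ by taking $0$ from the pair $\{0,1\}$ and an independent uniform member of every other pair. Define

$$d(x,y)=\begin{cases}0&\text{if } y=x,\\ 1&\text{if } y-x\in D\setminus\{0\},\\ 3&\text{if } y-x=1,\\ 2&\text{otherwise.}\end{cases}$$

Since $1\notin D+D$, condition (2) holds. By Lemma 1 this defines a regret model, and $R^*=3$.

Fix a set $Y$ of $k=\lfloor\log_2N-5\log_2\log_2N\rfloor$ rivals. Call $x$ *regular* if the elements of $Y-x$ lie in $k$ different pairs, none of which is $\{0,1\}$. At most $k(k-1)+2k$ elements are not regular. For each $x$, there are at most $2k^2$ elements $x'$ such that $Y-x$ and $Y-x'$ meet a common pair. We can therefore choose at least $(N-k^2-k)/(2k^2)$ regular elements that use disjoint collections of pairs.

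For these elements, the events $Y-x\subseteq D$ are independent and have probability $2^{-k}$. Any one of them implies $LB(Y)\le1$. The probability that some $Y$ has $LB(Y)>1$ is thus at most

$$N^k\exp\Big(-\frac{N-k^2-k}{2k^2\,2^k}\Big).$$

This is less than one for large $N$, because $2^k\le N/(\log_2N)^5$. Smaller sets of rivals give bounds that are no larger. □

Theorem 1 does not say how to find the rivals. It does not provide a good solution either, since a minimizer in (5) may have large regret against solutions outside $Y$. The next section resolves both issues.

## 4. A solution method for comparable problems

### 4.1. Randomized generation of rivals

The method keeps an incumbent $\hat x$, its regret $U$, and a set $Y$ of rivals. The *candidates* are the solutions that, as far as the rivals can tell, might have less than half the regret of the incumbent:

$$A=\{x\in\mathcal X:\ d(x,y)<U/2\ \text{ for all } y\in Y\}. \tag{6}$$

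The set $A$ is represented by these constraints and is never listed.

**Algorithm 1.**

1. Set $U=+\infty$ and $Y=\emptyset$.
2. If $A$ is empty, return $\hat x$ and $Y$.
3. Draw a candidate $s\in A$ at random.
4. Compute $R(s)$ and a worst-case alternative $y_s$ of $s$. If $R(s)<U$, set $\hat x=s$ and $U=R(s)$.
5. Add both $s$ and $y_s$ to $Y$, and go to Step 2.

Since $U$ never increases and $Y$ only grows, the candidate set can only shrink. Adding $s$ itself as a rival is what makes the following lemma true.

**Lemma 3.** *If $x$ is still a candidate after an iteration that draws $s$, then $d(x,s)<d(s,x)$.*

**Proof.** Let $U'\le R(s)$ be the value of $U$ after the iteration. Since $x$ is still a candidate, $d(x,s)<U'/2$ and $d(x,y_s)<U'/2$. By (2),

$$U'\le R(s)=d(s,y_s)\le d(s,x)+d(x,y_s)<d(s,x)+U'/2.$$

Hence $d(s,x)>U'/2>d(x,s)$. □

Thus $s$ eliminates itself. Moreover, of any two candidates, at least one would eliminate the other if it were drawn.

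**Theorem 2.** *On every regret model, Algorithm 1 terminates with*

$$R(\hat x)\le 2\,LB(Y)\le 2R^*. \tag{7}$$

*Suppose that Step 3 draws each candidate with probability at least $\eta/|A|$, where $0<\eta\le1$, and let $\beta=-\log_2(1-\eta/2)$. Then the expected number of iterations is at most $\beta^{-1}\log_2(|\mathcal X|+1)$. The probability of more than $j$ iterations is at most $2^{-\beta j}|\mathcal X|$. For uniform sampling, $\beta=1$.*

**Proof.** Each iteration removes at least $s$ from $A$, so the algorithm terminates. At termination, every $x\in\mathcal X$ has a rival $y$ with $d(x,y)\ge U/2$. Hence $LB(Y)\ge U/2=R(\hat x)/2$, which together with (5) gives (7).

Consider an iteration that starts with $N$ candidates, and let $N_s$ be the number that remain if $s$ is drawn. By Lemma 3, each unordered pair of distinct candidates contributes at most one to $\sum_sN_s$, and no candidate survives its own draw. Therefore

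$$\sum_{s\in A}(N-N_s)\ \ge\ N^2-\frac{N(N-1)}2=\frac{N(N+1)}2 .$$

All terms are nonnegative, so the expected number of eliminated candidates is at least $\eta(N+1)/2$. If $N'$ denotes the number that remain, then

$$\mathbb E[N'+1]\le(1-\eta/2)(N+1)=2^{-\beta}(N+1). \tag{8}$$

By Jensen's inequality, $\mathbb E[\log_2(N'+1)]\le\log_2(N+1)-\beta$. Since $N'<N$, induction on $N$ shows that the expected number of remaining iterations is at most $\beta^{-1}\log_2(N+1)$.

Inequality (8) also gives $\mathbb E[N']\le2^{-\beta}N$. After $j$ iterations, the expected number of candidates is therefore at most $2^{-\beta j}|\mathcal X|$, and Markov's inequality gives the tail bound. □

The sampling rule affects only the running time. Guarantee (7) holds however $s$ is chosen.

### 4.2. Implementation with an NP oracle

A suitable candidate can be drawn by solving one optimization problem over $A$. We use the hashing technique of Valiant and Vazirani (1986).

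**Lemma 4.** *Let $\emptyset\ne A\subseteq\{0,1\}^n$. Choose a binary $(n+1)\times n$ matrix $H$ and a binary vector $g$ uniformly at random, and let $\varphi(x)=Hx+g \pmod 2$. Let $s\in A$ minimize $\varphi$ lexicographically, with ties broken arbitrarily. Then $\Pr[s=x]\ge 3/(16|A|)$ for every $x\in A$.*

**Proof.** Let $N=|A|$ and choose $j$ with $2N\le2^j<4N$, so that $j\le n+1$. The values of $\varphi$ are uniform and pairwise independent. If $x$ is the only member of $A$ whose value starts with $j$ zeros, then $s=x$. With $u=N2^{-j}\in(1/4,1/2]$, this event has probability at least

$$2^{-j}\big(1-(N-1)2^{-j}\big)\ \ge\ \frac{u(1-u)}N\ \ge\ \frac3{16N}.\qquad\square$$

**Theorem 3.** *Every comparable class has an oracle algorithm that returns a solution $\hat x$ and a set $Y$ of rivals with $R(\hat x)\le2\,LB(Y)\le2R^*$. The expected number of iterations is at most $7.1\log_2(|\mathcal X|+1)$.*

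**Proof.** Run Algorithm 1 with the sampling rule of Lemma 4. For $\eta=3/16$ we have $\beta^{-1}=1/\log_2(32/29)<7.1$.

By comparability, membership in $A$ can be tested in time polynomial in the instance size and in $|Y|$. Step 2 is therefore one NP query. Step 3 minimizes $\varphi$ over $A$, and Step 4 maximizes $d(s,\cdot)$ over $\mathcal X$. Both objectives are computable in polynomial time, so binary search with the oracle finds their optima and optimal solutions in polynomial time.

Finally, $|\mathcal X|\le2^n$, and the number of iterations has the geometric tail given in Theorem 2. The expected total time is therefore polynomial. □

For positive costs, the *relative regret* of $x$ is

$$r(x)=\sup_{p\in P}\frac{c(x,p)}{\min_y c(y,p)}-1 .$$

Let $r^*$ be its minimum over $\mathcal X$.

**Corollary 1.** *Suppose that costs are positive, and that membership in $\mathcal X$ and the rational number $\rho(x,y)=\sup_pc(x,p)/c(y,p)$ are computable in polynomial time. Then an oracle algorithm finds $\hat x$ with $r(\hat x)\le r^*(2+r^*)$.*

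**Proof.** Apply Algorithm 1 to the costs $\log c(x,p)$. The pairwise regret is $\log\rho(x,y)$ and the maximum regret is $\log(1+r(x))$. The test in (6) becomes $\rho(x,y)^2<1+r(\hat x)$, so all steps use rational arithmetic and are implemented as before. Guarantee (7) reads $1+r(\hat x)\le(1+r^*)^2$. □

**Corollary 2.** *For every class covered by Lemma 2, an oracle algorithm achieves ratio two for absolute regret. If costs are positive, an oracle algorithm achieves relative regret at most $r^*(2+r^*)$. For the ALWABP with any polytope of task times, the expected number of iterations is at most $7.1(|T|\log_2|W|+1)$.*

**Proof.** Combine Lemma 2 with Theorem 3 and Corollary 1. In the ALWABP, $|\mathcal X|\le|W|^{|T|}$. □

Together with the observation in Section 2.3, this shows that 2-approximating the minimum regret of the ALWABP over polytopes is equivalent to solving the deterministic ALWABP, under randomized polynomial-time Turing reductions.

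### 4.3. A compact mixed integer relaxation for the ALWABP

Write the polytope of task times as $P=\{p\ge0:Bp\le b\}$. For a rival $y$ and a worker $w$, the linear program in (4) is feasible and bounded. By duality, its value is at most $\theta$ if and only if there are vectors $\lambda^{yw},\mu^{yw}\ge0$ such that

$$b^{\top}\mu^{yw}\le\theta,\qquad \sum_{v\in W}\lambda^{yw}_v=1, \tag{9}$$

$$(B^{\top}\mu^{yw})_{vt}+\lambda^{yw}_v\,y_{vt}\ \ge\ \begin{cases}x_{wt}&\text{if } v=w,\\ 0&\text{otherwise,}\end{cases}\qquad v\in W,\ t\in T. \tag{10}$$

These constraints are linear, because $y$ is fixed. The condition $x\in\mathcal X$ has a compact integer formulation (Borba and Ritt, 2014).

**Corollary 3.** *Consider the mixed integer linear program*

$$\min\{\theta:\ x\in\mathcal X,\ \text{(9)–(10) for all } y\in Y,\ w\in W\}. \tag{11}$$

*There is a set $Y$ of at most $|T|\log_2|W|+1$ rivals for which its value lies in $[R^*/2,R^*]$. An oracle algorithm finds a set with the same guarantee and expected size $O(|T|\log|W|)$.*

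**Proof.** The value of (11) is $LB(Y)$. Apply Theorems 1(a) and 3. □

Model (11) is the master problem of Algorithm 1. The candidates are the assignments that are feasible in it with $\theta<U/2$. With interval data, Step 4 takes $|W|$ deterministic ALWABP instances (Pereira, 2018, Corollary 2).

### 4.4. The ratio and the use of randomness

**Theorem 4.** *There is a comparable class for which no oracle algorithm has a ratio smaller than two, unless the polynomial hierarchy collapses.*

**Proof.** Given $\psi$, let $\mathcal X$ consist of all vectors $a$ and all pairs $(a,b)$ that satisfy $\psi$. For distinct solutions, let $d(x,y)=2$ if $\{x,y\}=\{a,(a,b)\}$ for some $a$ and $b$, and let $d(x,y)=1$ otherwise. Set $d(x,x)=0$. Condition (2) holds, so Lemma 1 gives a comparable class.

A good $a$ has regret at most one, and every other solution has regret two. An algorithm with ratio smaller than two thus returns a good $a$ whenever one exists. One NP query checks its output. □

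Removing the randomness from Theorem 3 would have consequences in complexity theory. Let a circuit describe a linear order $\prec$ on $\{0,1\}^n$. Put $d(x,y)=1$ if $y\prec x$, and $d(x,y)=0$ otherwise. Condition (2) holds, and only the least element has regret zero. A deterministic version of Theorem 3, with any finite ratio, would therefore solve the Linear Ordering Principle in polynomial time with an NP oracle. By Korten and Pitassi (2024), this would imply exponential circuit lower bounds for $\mathrm{E}^{\mathrm{NP}}$; see also Hirsch and Volkovich (2025). To our knowledge, such bounds remain open.

## 5. Multi-manned lines

Pereira (2018) also lists multi-manned stations (Giglio et al., 2017) among the configurations to be studied. In this model, each station has a capacity, which is the number of workers it can hold. A solution places the workers in stations, gives each task to an eligible worker, and fixes the sequence of each worker. No precedence arc may lead to an earlier station.

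Within a station, the precedence arcs and the sequences must form an acyclic graph, and tasks start as early as this graph allows. The time of the station is thus the length of a longest path, and the cycle time is the largest station time. Unit capacities give the ALWABP.

A station may now have exponentially many paths, so Lemma 2 does not apply. We show that the conclusion of Theorem 3 fails as well, unless the polynomial hierarchy collapses.

### 5.1. Polyhedral task times

**Theorem 5.** *For multi-manned lines with a polytope of task times, it is $\Sigma_2^p$-hard to distinguish $R^*=0$ from $R^*\ge1$, even with three workers and two stations of capacity two. Unless the polynomial hierarchy collapses, no oracle algorithm has a finite ratio.*

**Proof.** Let $\psi$ have variables $v_1,\dots,v_m$, of which the first $k$ form $a$. We may assume $k\ge1$ and $m\ge k+2$. Each literal $\ell$ has a time $\pi_\ell$, and the tasks are as follows.

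- For $j\le k$, there is one task. It takes $\pi_{v_j}$ with worker 1 and $\pi_{\neg v_j}$ with worker 2.
- For $j>k$, there are two tasks. One is restricted to worker 1 and takes $\pi_{v_j}$. The other is restricted to worker 2 and takes $\pi_{\neg v_j}$.
- Worker 3 is eligible only for one further task, which no one else can perform. It has time $p_0$ and no precedence relations.

All tasks of variable $j$ precede all tasks of variable $j+1$. The polytope is given by

$$\pi\ge0,\qquad \pi_{v_j}+\pi_{\neg v_j}=1,\qquad m-1\le p_0\le m,\qquad p_0\ge m-\sum_{\ell\in C}\pi_\ell\quad\text{for each clause } C.$$

There are precedence arcs in both directions between the tasks of workers 1 and 2. These workers must therefore share a station, and worker 3 occupies the other. Up to the order of the stations, a solution is a choice of one literal $\ell_j$ for each $j\le k$, that is, a vector $a$. Its cycle time is $\max\{p_0,G_a\}$, where

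$$G_a=\sum_{j\le k}\pi_{\ell_j}+\sum_{j>k}\max\{\pi_{v_j},\pi_{\neg v_j}\}.$$

Suppose that $a$ is good, and fix a scenario. For $j>k$, let $\ell_j$ be a literal that attains the maximum. The assignment that makes $\ell_1,\dots,\ell_m$ true falsifies some clause $C$. Hence

$$G_a=m-\sum_{j=1}^m\pi_{\neg\ell_j}\le m-\sum_{\ell\in C}\pi_\ell\le p_0 .$$

Every solution costs at least $p_0$, so $R(a)=0$.

Suppose instead that $(a,b)$ satisfies $\psi$. Set $\pi_\ell=1$ for the true literals, $\pi_\ell=0$ for the others, and $p_0=m-1$. This scenario belongs to $P$. In it, $G_a=m$ and $G_{a'}\le m-1$ for every $a'\ne a$. Thus $R(a)\ge1$.

An algorithm with a finite ratio therefore returns a good $a$ whenever one exists, and one NP query checks its output. □

### 5.2. Interval task times

The preceding proof relies on correlations between stations. With interval data, the precedence graph must do the checking.

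**Theorem 6.** *There is a constant $\gamma>0$ such that the minimum regret of multi-manned lines with interval task times is $\Sigma_2^p$-hard to approximate within $|T|^\gamma$. This holds for a single station that can hold all the workers, with polynomially bounded integer interval endpoints. Unless the polynomial hierarchy collapses, no oracle algorithm achieves this ratio.*

We first encode the vectors $a$ as words, then build the line, and finally bound its regret in three lemmas.

**The encoding.** Let $\nu\ge\max\{k,4\}$ be the length of $\psi$. Choose a prime $q$ with $\nu^3\le q\le2\nu^3$, and set $h=\lfloor\sqrt{kq}\rfloor+1$. A *word* is an element of $\mathbb F_q^{\,q}$. Let $e(a)$ be the word that lists the values, at all points of $\mathbb F_q$, of the polynomial with coefficient vector $a$.

We use the following theorem of Guruswami and Sudan (1999). Given a word, all polynomials of degree at most $k$ that agree with it in more than $\sqrt{kq}$ positions can be listed deterministically in time polynomial in $q$.

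Call a word $\sigma$ *refutable* if there is no good $a$ for which $e(a)$ agrees with $\sigma$ in at least $h$ positions. This property is in NP: list all vectors $a$ with that much agreement, and guess a satisfying $b$ for each of them. The definition has two immediate consequences.

- If no $a$ is good, every word is refutable.
- If $a$ is good, $e(a)$ agrees with every refutable word in at most $h-1$ positions.

By the Cook–Levin construction, we can build in polynomial time a set of clauses over the variables $\sigma_1,\dots,\sigma_q\in\mathbb F_q$ and auxiliary Boolean variables. A word is refutable if and only if it extends to an assignment that satisfies all these clauses. We write each clause as a nonempty disjunction of *atoms* of the form "variable = value". The negation of an atom is the disjunction of the atoms for the other values.

**The line.** The main tasks are called *options*. Each is labelled by an atom. They form $\Lambda$ layers, in the following order:

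1. one *variable layer* for each variable, with one option for each value;
2. *decision layers* $Z_1,\dots,Z_q$, where $Z_i$ has an option $z_{i\tau}$ labelled $\sigma_i=\tau$ for each $\tau\in\mathbb F_q$;
3. *check layers* $C_q,\dots,C_1$, in this reversed order, where $C_i$ also has an option labelled $\sigma_i=\tau$ for each $\tau$;
4. one *clause layer* for each clause, with one option for each of its atoms.

Set $E=2q+1$ and $K=q+E\Lambda$. Every option has the time interval $[0,K]$.

Every option precedes all options of the next layer, except that decision layers are entered through additional tasks. Each $z_{i\tau}$ has a *marker* $m_{i\tau}$ of fixed time 1. This marker follows all options of the previous layer and precedes $z_{i\tau}$.

Two options $u$ and $v$ form a *conflict* if their labels give different values to the same variable and one of the following holds:

- $u$ is in a variable layer and $v$ is in a check or clause layer (a *long* conflict);
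- $u\in Z_i$ and $v\in C_i$ for some $i$ (a *short* conflict).

For each conflict, with $u$ in layer $l$ and $v$ in layer $l'$, we add a *bypass* task that follows $u$ and precedes $v$. Its fixed time is

$$K(l'-l-1)+E(l'-l). \tag{12}$$

We call $l'-l$ the *span* of the bypass.

Each option and each bypass has its own worker, who is eligible for nothing else. For each $i$, the $q$ markers of $Z_i$ are shared by $q-1$ workers, who are eligible for exactly those markers.

Below, a *path* runs from the first layer to the last in the precedence graph. Every bypass starts no later than $Z_q$ and ends no earlier than $C_q$. A path therefore contains at most one bypass.

Let $f(p)$ be the length of a longest path in scenario $p$. For a word $\alpha$, let $f_\alpha(p)$ be the same quantity when each marker $m_{i\alpha_i}$ is given length 2. Clearly $f\le f_\alpha$.

**Lemma 5.** *For every word $\alpha$ there is a solution $x_\alpha$ with $c(x_\alpha,p)=f_\alpha(p)$ for all $p$. From every solution $x$ one can read off a word $\alpha(x)$ with $c(x,p)\ge f_{\alpha(x)}(p)$ for all $p$.*

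**Proof.** The markers of $Z_i$ have the same predecessors, so they become available at a common time $t_i$.

In $x_\alpha$, one worker performs some other marker and then $m_{i\alpha_i}$. The remaining $q-2$ workers perform one marker each. Then $m_{i\alpha_i}$ finishes at $t_i+2$ and the other markers at $t_i+1$, exactly as in the recursion for $f_\alpha$.

In any solution, some worker performs at least two markers of $Z_i$. Let $\alpha(x)_i$ be the index of the second of them. This marker finishes no earlier than $t_i+2$, and the others finish no earlier than $t_i+1$. Induction along a topological order gives the inequality. □

**Lemma 6.** *If $\alpha(x)$ is refutable, then $R(x)\ge q$.*

**Proof.** Extend $\alpha=\alpha(x)$ to a satisfying assignment. Let $\Pi$ be a path without bypasses that visits, in every layer, an option whose label is true under this assignment. Then $\Pi$ contains no conflict. Let $p$ give time $K$ to the options of $\Pi$ and time 0 to all other options. By Lemma 5, $c(x,p)\ge K\Lambda+2q$.

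Choose a word $\alpha'$ that differs from $\alpha$ in every position. With the marker lengths of $\alpha'$, the path $\Pi$ has length $K\Lambda+q$.

Every other path contains an option outside $\Pi$. This is clear for a path without a bypass. For a path with a bypass, it holds because $\Pi$ does not contain both ends of that bypass. By (12), a bypass contributes $K$ for each layer it skips, plus at most $E\Lambda$. Every path other than $\Pi$ therefore has length at most

$$K(\Lambda-1)+2q+E\Lambda=K\Lambda+q.$$

Thus $c(x_{\alpha'},p)=K\Lambda+q$, and $R(x)\ge q$. □

**Lemma 7.** *If $\alpha$ agrees with every refutable word in at most $h-1$ positions, then $R(x_\alpha)\le h$.*

**Proof.** Fix a scenario $p$, and let $\Pi$ be a path that attains $f_\alpha(p)$. Let $\kappa$ be the number of indices $i$ with $z_{i\alpha_i}\in\Pi$. With all markers of length 1, the path $\Pi$ has length $f_\alpha(p)-\kappa$. By Lemma 5, every solution costs at least $f(p)\ge f_\alpha(p)-\kappa$. The regret of $x_\alpha$ in this scenario is therefore at most $\kappa$, and it suffices to show $\kappa\le h$.

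We first claim that if $\Pi$ contains both options $u,v$ of a conflict, then it uses their bypass. Suppose not, and let $l$ and $l'$ be their layers. The part of $\Pi$ strictly between $u$ and $v$ contains markers of total length at most $2q$. It contains at most one bypass, whose span is at most $l'-l-1$. Its length is therefore at most

$$K(l'-l-1)+2q+E(l'-l-1).$$

This is less than (12), since $E>2q$. Replacing this part by the bypass of $(u,v)$ would give a longer path, a contradiction.

If $\Pi$ uses the bypass of a long conflict, it skips all decision layers, and $\kappa=0$.

Otherwise, $\Pi$ visits all variable layers and all clause layers, and by the claim it contains no long conflict. Its options in the variable layers define an assignment. Each of its options in a check or clause layer has a label that is true under this assignment. All clauses are therefore satisfied, and the word $\sigma$ of the assignment is refutable. Two cases remain.

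1. If $\Pi$ has no bypass, it visits $Z_i$ and $C_i$ for every $i$ and contains no short conflict. It therefore passes through $z_{i\sigma_i}$ for every $i$.
2. If $\Pi$ uses a bypass from $Z_j$ to $C_j$, it visits $Z_i$ and $C_i$ exactly for $i\le j$, because the check layers are in reversed order. By the claim, it passes through $z_{i\sigma_i}$ for every $i<j$.

In both cases, with at most one exception, each index counted by $\kappa$ satisfies $\alpha_i=\sigma_i$. Hence $\kappa\le(h-1)+1=h$. □

**Proof of Theorem 6.** If no $a$ is good, every word is refutable, and Lemma 6 gives $R^*\ge q$. If some $a$ is good, Lemma 7 with $\alpha=e(a)$ gives $R^*\le h$. The gap is

$$\frac qh\ \ge\ \frac{q}{2\sqrt{\nu q}}\ \ge\ \frac\nu2\ \ge\ \sqrt\nu .$$

The construction takes polynomial time, all interval endpoints are polynomially bounded integers, and $|T|\le\nu^{c_0}$ for an absolute constant $c_0$. Taking $\gamma=1/(3c_0)$ gives $|T|^\gamma<q/h$.

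Finally, let $x$ be the output of an algorithm with ratio $|T|^\gamma$. If a good $a$ exists, then $R(x)<q$, so $\alpha(x)$ is not refutable by Lemma 6. If none exists, $\alpha(x)$ is refutable. One NP query distinguishes the two cases. □

## 6. Conclusions

This paper identifies a general condition under which the factor two of minmax regret optimization survives without a linear objective. There are three main findings.

- If feasibility and pairwise regret can be computed in polynomial time, a randomized method with an NP oracle gives a 2-approximation in an expected $O(\log|\mathcal X|)$ iterations. The method works with alternative solutions and never needs a representative scenario.
- For lines with one worker per station, this covers every polytope of task times and gives a guarantee for relative regret when cycle times are positive. For the ALWABP it also gives a compact relaxation with gap at most two.
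- Unless the polynomial hierarchy collapses, multi-manned lines admit no such guarantee. With polyhedral task times, allowing a second worker at a station changes the achievable ratio from two to unbounded.

Several questions remain open.

- Theorem 4 concerns the class of comparable problems as a whole. Particular line models may admit smaller ratios or deterministic algorithms.
- Theorem 6 uses an unbounded number of workers in one station. We do not know whether a constant ratio is possible with interval data and stations of bounded capacity.
- We bound the number of solver calls, not their duration, and we report no computational experiments. Since guarantee (7) holds for any sampling rule, it would be useful to test Algorithm 1 with cheaper rules than the one in Lemma 4.
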